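# Amplifying Privacy in Hybrid Quantum Learning through Measurement Design: Constructions and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid quantum model can be protected by placing an $(\varepsilon,\delta)$-differentially private (DP) classical mechanism before its encoder. Depolarizing noise of rate $\eta$ then reduces $\delta$, but the known reduction is essentially the factor $1-\eta$ once the number $n$ of qubits is large. We ask how much more the final measurement can provide, for a single shot and in the worst case over the classical layers that precede the encoder.

Fix $\varepsilon>0$ and $0<\eta<1$. For encoders that write data only into the phases of a uniform superposition, an explicit measurement replaces the dimension $2^n$ in the known bound by $2$ and keeps a constant fraction of the quantum Fisher information. For encoders that range over all product states, we prove matching upper and lower bounds. When $1/n\ll\delta\ll1$, the best rank-one measurement turns $\delta$ into
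$$\exp\Big(-(1+o(1))\,\frac{\eta(e^\varepsilon-1)}{(1-\eta)\delta}\Big).$$
Among all measurements that keep a fixed fraction of the average Fisher information, the least Gaussian variance guaranteeing $(\varepsilon,\delta_0)$-DP at sensitivity $\Delta$ is $(2+o(1))(\Delta/\varepsilon)^2\ln\min\{n,\ln(1/\delta_0)\}$ as this minimum grows. The computational basis needs a variance proportional to the minimum itself.

The sharp exponent comes from an inequality valid for every $n$-qubit pure state. Its squared overlap $X$ with a random product state, normalized to mean one, satisfies $\mathbb E[X-b]_+\ge e^{-(1+o(1))b}$ throughout the range $1\ll b\ll n$.

## 1. Introduction

Near-term Quantum Machine Learning (QML) models are mostly hybrid. Classical layers compute features, a circuit encodes them in a quantum state, and a measurement returns a classical record. Since the circuit is noisy, one may hope to count its noise towards a Differential Privacy (DP) guarantee and to add less noise by hand.

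Ngo et al. (2026) made this precise with the mechanism HYPER-Q. An $(\varepsilon,\delta)$-DP classical mechanism is followed by an encoder into dimension $d=2^n$, depolarizing noise of rate $\eta$, and a measurement. Their Theorem 4.1 shows that the result is $(\varepsilon,\delta')$-DP with
$$\delta'=\Big[(1-\eta)\delta-\frac{\eta(e^\varepsilon-1)}{d}\Big]_+ .\tag{1}$$
The subtracted term is useful on a few qubits and negligible on many. Accordingly, their scalability study finds that the saving in Gaussian variance falls from over 90% to about 8% at $\eta=0.4$.

Ngo et al. also ask which measurement is best for privacy. Their second bound depends on the measurement only through the traces of its elements, and is smallest when these traces are equal (their Corollary 4.5). Every orthonormal basis meets this criterion. We show that the true guarantees of different bases can be exponentially far apart, and we determine how far (1) can be improved by choosing the measurement.

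A measurement that ignores the state is perfectly private, so a lower bound needs a restriction. We consider rank-one measurements, which include all bases, and the larger class of measurements that retain a given fraction of the Fisher information.

**Contributions.** All results concern one measurement outcome and allow arbitrary classical layers before the encoder.

**(i) A Dimension-Free Bound for Phase Encoders.** For phase encoders, which include the circuits in the experiments of Ngo et al., an explicit measurement makes (1) hold with $2$ in place of $d$ (Theorem 4.2).

**(ii) Exponential Amplification for Rotation Encoders.** For an encoder with $m$ Pauli rotations, one fixed basis makes (1) hold with $O(n+m\log m)$ in place of $d$. The same basis squares $\delta$ at $\eta=0$ and makes it exponentially small in $1/\delta$ at fixed $\eta>0$. These last two statements are for fixed $\varepsilon$, up to an additive error $O(\sqrt{m\ln(md)/d})$ (Theorem 4.3).

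**(iii) Lower Bounds for Product Encoders.** These are our main results.

- For rank-one measurements, the exponent in (ii) is optimal, including its constant, whenever it is large and $o(n)$ (Theorem 4.5).
- For every noise channel and measurement that together retain a fraction $\tau$ of the Fisher information, the failure probability is at least $\delta\exp(-O(1/(\tau\delta)))$. Here $\varepsilon$ is fixed and $\delta$ is above a threshold of order $1/(\tau n)$ (Theorem 4.7).

**(iv) Classical Noise Analysis.** For product encoders and fixed $\varepsilon$, $\eta$ and $\tau$, we determine the least sufficient Gaussian variance up to a factor $1+o(1)$ (Theorem 4.8).

## 2. Preliminary

### 2.1 Quantum Information Basics

**Measurements.** A Positive Operator-Valued Measure (POVM) on $\mathbb C^d$ is a finite family $E=(E_k)$ of nonzero positive semidefinite matrices with sum $I$. For a unit vector $\psi$ we write
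$$p_k(\psi)=\langle\psi|E_k|\psi\rangle,\qquad w_k=\operatorname{Tr}(E_k)/d .$$
The POVM is *rank-one* if every $E_k$ has rank one. After the depolarizing channel $\rho\mapsto(1-\eta)\rho+\eta I/d$, outcome $k$ has probability $(1-\eta)p_k(\psi)+\eta w_k$.

**Product States.** Let $\mathcal P_n$ be the set of unit vectors $z=z_1\otimes\cdots\otimes z_n$ with $z_j\in\mathbb C^2$. A *uniform* product state has independent Haar-random factors. We write $z^{(j)}$ for $z$ with its $j$-th factor replaced by an orthogonal unit vector $z_j^\perp$.

**Fisher Information.** A smooth curve of distributions $(q_k)$ has Fisher information $\sum_k\dot q_k^2/q_k$. A curve of pure states has quantum Fisher information $4(\|\dot\psi\|^2-|\langle\psi|\dot\psi\rangle|^2)$.

For uniform $z\in\mathcal P_n$, define the *Fisher efficiency* of $E$ by
$$\tau(E)=\frac1n\sum_{j=1}^n\sum_k\mathbb E_z\,\frac{|\langle z|E_k|z^{(j)}\rangle|^2}{p_k(z)} .$$
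The denominators are almost surely positive. To interpret $\tau$, move each $z_j$ to the normalization of $z_j+c_jz_j^\perp$. Then $4n\tau(E)$ is the average trace of the Fisher information matrix in the $2n$ real coordinates of $c$, at $c=0$.

Cauchy–Schwarz gives $\tau(E)\le1$, with equality for every rank-one POVM. This is a bound of the type studied by Gill and Massar (2000).

### 2.2 Differential Privacy

Let $\mathrm D_{e^\varepsilon}(\mu\|\nu)=\sup_S\big(\mu(S)-e^\varepsilon\nu(S)\big)$. A mechanism $A$ is $(\varepsilon,\delta)$-DP if $\mathrm D_{e^\varepsilon}(A(x)\|A(x'))\le\delta$ for all adjacent $x,x'$. The case $\delta=0$ is *pure* DP.

**Gaussian Mechanism.** Call real vectors adjacent if $\|x-x'\|_2\le\Delta$, and release $x+\mathcal N(0,\sigma^2I)$. The largest divergence $\delta_\sigma$ is attained at distance $\Delta$. It equals $\mathbb E[1-e^{\varepsilon-L}]_+$ with $L\sim\mathcal N(\Delta^2/2\sigma^2,\Delta^2/\sigma^2)$, and it decreases continuously from $1$ to $0$ as $\sigma$ grows (Balle and Wang, 2018).

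For each $t>0$, $\delta_\sigma$ lies between $(1-e^{-t})\Pr(L\ge\varepsilon+t)$ and $\Pr(L\ge\varepsilon)$. Hence, for fixed $\varepsilon>0$,
$$\ln(1/\delta_\sigma)=(1+o(1))\frac{\varepsilon^2\sigma^2}{2\Delta^2}\qquad(\sigma/\Delta\to\infty).\tag{2}$$

## 3. Related Works

**Amplification by Post-Processing.** Balle et al. (2019) bound the amplification given by a Markov kernel in terms of its mixing coefficients. The upper bound in our Lemma 4.1 is a case of their Theorem 1(2), and Nuradha, George and Hirche (2025) prove a quantum version. Lin et al. (2025) obtain pure DP from approximate DP by randomized post-processing. Our question is how small the mixing coefficient can be when the kernel comes from an informative quantum measurement.

**Differential Privacy in Quantum Settings.** The privacy of depolarizing noise was analyzed by Zhou and Ying (2017), Du et al. (2021) and Hirche et al. (2023). Angrisani et al. (2022) obtain amplification from the overlap between encodings of adjacent inputs, and note that this gives nothing for rotation encodings. Our encoders may likewise prepare orthogonal states. Recent work studies utility under quantum local DP (Nuradha, Bhalerao and Leditzky, 2026; Shi, 2026) and noise shaped by the quantum Fisher information (Agyemang et al., 2026). We know of no earlier lower bound on hybrid amplification that is uniform over informative measurements.

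**Overlaps with Product States.** For a Haar-random state, normalized squared overlaps follow approximately the exponential, or Porter–Thomas, law. Gross et al. (2009) and Harrow (2013) bound the largest product overlap of such a state. Theorem 4.3 uses a net argument as Gross et al. do, and we claim no novelty for that technique. Zhang et al. (2025) relate the second moment of the squared product overlap of a general state to its entanglement. Theorem 4.4 concerns exponentially small tails of a general state, which a fixed number of moments does not control.

**Tools.** The pair measurement in Theorem 4.2 is familiar from the hidden matching problem (Bar-Yossef et al., 2004) and round-robin key distribution (Sasaki et al., 2014). The change of measure in Lemma A.3 is the standard proof of Wang's Harnack inequality (Wang, 1997; Arnaudon et al., 2006). Our drift is built from the Clark–Ocone integrand. Nourdin and Viens (2009) obtain tail lower bounds from almost sure bounds on a related Malliavin covariance. In our setting holomorphy lets us work with its mean.

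## 4. Hybrid Mechanism with a Designed Measurement

### 4.1 Mechanism Overview

We study $Q^{(\eta)}\circ A$, where $A$ is a classical mechanism and $Q^{(\eta)}=f_{\rm mea}\circ f^{(\eta)}_{\rm dep}\circ f_{\rm enc}$ encodes, depolarizes and measures once with a POVM $E$.

The circuit fixes a compact family $\mathcal F$ of unit vectors, and $f_{\rm enc}$ may be any measurable map into $\mathcal F$. Thus $f_{\rm enc}$ includes the trained classical layers, which are nonlinear in the implementation of Ngo et al. We consider three kinds of family.

**Phase Encoders.** Every state has the form $V\,d^{-1/2}\sum_xe^{i\varphi_x}|x\rangle$ for a fixed unitary $V$. This covers the product equatorial encoding of Ngo et al. (their Assumption 4.8). It also covers their circuits of RX and CNOT gates acting on $|0\rangle^{\otimes n}$. In the Hadamard basis these become RZ and CNOT gates acting on $|+\rangle^{\otimes n}$, which keep all amplitudes equal in modulus.

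**Rotation Encoders.** An $m$-rotation encoder prepares
$$\psi_y=V_me^{-iy_mH_m}\cdots V_1e^{-iy_1H_1}\psi_0,\qquad y\in\mathbb R^m,$$
with fixed unitaries $V_j$ and Hermitian $H_j$ satisfying $H_j^2=I$.

**Product Encoders.** Here $\mathcal F=\mathcal P_n$. Up to global phase, this is the $2n$-rotation encoder known as dense angle encoding (LaRose and Coyle, 2020).

### 4.2 Differential Privacy Bound

Throughout, $\varepsilon>0$, $0<\delta<1$ and $0\le\eta<1$. Let $\delta'(\mathcal F,E)$ be the least $\delta'$ such that $Q^{(\eta)}\circ A$ is $(\varepsilon,\delta')$-DP for every $(\varepsilon,\delta)$-DP mechanism $A$ and every $f_{\rm enc}$ into $\mathcal F$. By definition it is nondecreasing in $\delta$. Put
$$\gamma=1+\frac{e^\varepsilon-1}{\delta},\qquad b=\frac{\eta(e^\varepsilon-1)}{(1-\eta)\delta}.$$
All proofs are in Appendix A.

**Lemma 4.1 (Exact Failure Probability).** *We have*
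$$\delta'(\mathcal F,E)=(1-\eta)\delta\,\max_{\psi,\phi\in\mathcal F}\sum_k\big[p_k(\psi)-\gamma p_k(\phi)-bw_k\big]_+ .\tag{3}$$
*Any $(\varepsilon,\delta)$-DP mechanism with an adjacent pair at divergence exactly $\delta$ attains this value for some $f_{\rm enc}$ taking at most two values. If $p_k(\psi)\le\Lambda w_k$ for all $k$ and all $\psi\in\mathcal F$, then*
$$\delta'(\mathcal F,E)\le\Big[(1-\eta)\delta-\frac{\eta(e^\varepsilon-1)}{\Lambda}\Big]_+ .\tag{4}$$

One may always take $\Lambda=d$, which gives (1). If $E$ is a basis and $\mathcal F$ contains two of its vectors, then (3) equals (1). This is the case for the computational basis with product encoders, and with RX and CNOT circuits. For those encoders, any improvement of (1) in our model must come from changing the measurement.

#### 4.2.1 First Analysis — Removing the Dimension

For phase encoders, it suffices to interfere a random pair of amplitudes.

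**Theorem 4.2 (Phase Encoders).** *Let $0<\eta<1$. For a phase encoder, the rank-one POVM*
$$E_{x,x',c}=\frac{1}{4(d-1)}V\big(|x\rangle+c|x'\rangle\big)\big(\langle x|+\bar c\langle x'|\big)V^\dagger,\qquad x<x',\ c\in\{\pm1,\pm i\},$$
*satisfies (4) with $\Lambda=2$. Along every smooth curve of encoded states, the Fisher information of the noisy outcome is at least $(1-\eta)^2/4$ times the quantum Fisher information of the noiseless state.*

For example, take $\varepsilon=1$ and $\eta=0.1$. On ten qubits, (1) gives pure DP only for $\delta$ below about $1.9\times10^{-4}$. Theorem 4.2 gives it for $\delta\le0.095$ on any number of qubits.

For general rotations, we use a basis in which every encoded state has nearly Porter–Thomas statistics.

**Theorem 4.3 (Rotation Encoders).** *There is an absolute constant $C$ with the following property. Every $m$-rotation encoder has an orthonormal basis measurement $E$, independent of $\varepsilon,\delta,\eta$, such that:*

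*(a) inequality (4) holds with $\Lambda=C(n+m\ln(m+1))$;*

*(b) the failure probability satisfies*
$$\delta'(\mathcal F,E)\le\frac{(1-\eta)\delta^2}{e^\varepsilon-1+2\delta}\,e^{-b}+C(e^\varepsilon+1)\sqrt{\frac{m\ln(md)}{d}} .$$

This basis is not explicit. If public randomness is allowed, the exponent in (b) can be reached efficiently. Let $b\ge1$ and $t=\lceil b\rceil$. Draw $U$ from a finite ensemble whose moments $\mathbb E|\langle k|U|\psi\rangle|^{2t}$ are at most twice their Haar values. Apply $U$, measure in the computational basis, and release $U$ with the outcome. Random circuits of size polynomial in $n$ and $t$ have the required moments (Brandão et al., 2016).

For $X=d|\langle k|U|\psi\rangle|^2$ we have $[X-b]_+\le X^t/b^{t-1}$ and $\mathbb EX^t\le2\,t!$. So the maximum in (3) is at most $2\,t!/b^{t-1}=O(b^{3/2}e^{-b})$, for every family $\mathcal F$.

#### 4.2.2 Second Analysis — The Optimal Exponent

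Theorem 4.2 shows that a structured measurement can be far better than a random one. We now prove that no rank-one measurement improves the exponent for product encoders. The reason is that no state, however entangled, has product overlaps with a lighter tail than Porter–Thomas, in the following sense.

**Theorem 4.4 (Tail of Product Overlaps).** *For every $\theta>0$ there are $b_0,c_0>0$ such that the following holds. Let $v\in(\mathbb C^2)^{\otimes n}$ be any unit vector, let $z$ be a uniform product state, and let $X=2^n|\langle v|z\rangle|^2$. Then*
$$\mathbb E[X-b]_+\ge e^{-(1+\theta)b}\qquad\text{for all real } b \text{ with } b_0\le b\le c_0n .$$

The constant $1$ in the exponent is sharp, because the average of the left side over Haar-random $v$ is at most $e^{-b}$. The range is sharp up to a logarithm, because the vectors in Theorem 4.3(a) satisfy $X=O(n\log n)$ everywhere.

The proof perturbs $z$ by a complex Brownian motion and adds a drift along the gradient of the overlap. We evaluate this gradient on the path *without* the drift. The final overlap is then a holomorphic function of the drift's complex coefficient, so its first derivative controls its size and no bound on higher derivatives is needed. Phase states admit no such holomorphic perturbation, which is why Theorem 4.2 escapes the argument.

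**Theorem 4.5 (Lower Bound for Rank-One Measurements).** *Let $\theta,b_0,c_0$ be as in Theorem 4.4. If $b_0\le b\le c_0n$, then every rank-one POVM $E$ satisfies*
$$\delta'(\mathcal P_n,E)\ge\frac{(1-\eta)\delta^2}{e^\varepsilon-1+2\delta}\,e^{-(1+\theta)b}.$$

**Corollary 4.6.** *Fix $\varepsilon>0$ and $0<\eta<1$. If $\delta\to0$ and $n\delta\to\infty$, then*
$$\inf_{E\text{ rank-one}}\delta'(\mathcal P_n,E)=\exp\Big(-(1+o(1))\frac{\eta(e^\varepsilon-1)}{(1-\eta)\delta}\Big).$$
*The same formula holds for the infimum over orthonormal bases.*

In this regime, (1) equals $(1-\eta-o(1))\delta$.

#### 4.2.3 Third Analysis — Arbitrary Channels and Measurements

A measurement of higher rank may gain privacy by discarding information. The next theorem limits this trade.

**Theorem 4.7 (Lower Bound for All Measurements).** *Let $E$ be any POVM with $\tau=\tau(E)>0$, and put*
$$\lambda=\gamma+b=1+\frac{e^\varepsilon-1}{(1-\eta)\delta}.$$
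*If $\lambda\le\tau n/300$, then*
$$\delta'(\mathcal P_n,E)\ge(1-\eta)\delta\,e^{-600\lambda/\tau}.$$

The theorem covers every noise channel $\mathcal E$. Indeed, $\mathcal E$ followed by $E$ is the POVM with elements $\mathcal E^\dagger(E_k)$, and we apply the theorem to that POVM with $\eta=0$.

For fixed $\varepsilon$, $\eta>0$ and $\tau$, it follows that pure DP requires $\delta=O(1/n)$. Theorem 4.3(a) achieves pure DP at $\delta$ of order $1/(n\log n)$. For product encoders, the right replacement for $d$ in (1) is therefore $n$, up to a logarithmic factor.

### 4.3 Classical Noise Bound

The purpose of amplification is to reduce the Gaussian variance. Fix a target $\delta_0\in[0,1)$. Say that $\sigma$ *suffices* for $E$ if the Gaussian mechanism followed by $Q^{(\eta)}$ is $(\varepsilon,\delta_0)$-DP for every $f_{\rm enc}$ into $\mathcal P_n$.

**Theorem 4.8 (Optimal Variance).** *Fix $\varepsilon>0$, $0<\eta<1$ and $0<\tau_0\le1$. Let $\sigma_*$ be the infimum of the $\sigma$ that suffice for some POVM with $\tau(E)\ge\tau_0$. As $\ell=\min\{n,\ln(1/\delta_0)\}\to\infty$,*
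$$\sigma_*^2=(2+o(1))\frac{\Delta^2}{\varepsilon^2}\ln\ell ,$$
*and orthonormal bases achieve this. For the computational basis, the least sufficient variance is*
$$(2+o(1))\frac{\Delta^2}{\varepsilon^2}\min\{n\ln2,\ \ln(1/\delta_0)\}.$$

Thus, in units of $2\Delta^2/\varepsilon^2$, the variance prescribed by (1) can be replaced by its logarithm and by nothing asymptotically smaller. Giving up any fixed fraction of the Fisher information does not change the leading constant. For phase encoders, Theorem 4.2 gives pure DP with a variance independent of $n$.

## 5. Conclusion

The measurement decides how much privacy depolarizing noise provides. For phase encoders it can remove the dimension from the guarantee. For product encoders it can make the failure probability exponentially small in $1/\delta$, and we have found the optimal rank-one exponent and the optimal Gaussian variance.

Our lower bounds use the freedom of the classical layers, so restricted layers, such as an affine map after Gaussian noise, may admit better guarantees. Fisher information is a local measure of utility, and we make no claim about classification accuracy. The logarithmic gap in the threshold for pure DP remains open.

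## Impact Statement

This work is theoretical. Its guarantees apply to one measurement outcome with a trusted noise rate. Releasing several shots or exact expectation values needs separate privacy accounting.

## Appendix A. Technical Proofs

### A.1 Proofs of Lemma 4.1 and Theorem 4.2

**Proof of Lemma 4.1.** Fix a set $S$ of outcomes, and let
$$q(\psi)=\sum_{k\in S}\big((1-\eta)p_k(\psi)+\eta w_k\big).$$
Let $q_{\max}$ and $q_{\min}$ be its extreme values on $\mathcal F$.

For adjacent inputs, put $\mu=A(x)$ and $\nu=A(x')$. The signed measure $\mu-e^\varepsilon\nu$ has positive part of mass $s\le\delta$ and negative part of mass $s+e^\varepsilon-1$. Therefore
$$\int q\circ f_{\rm enc}\,d(\mu-e^\varepsilon\nu)\le sq_{\max}-(s+e^\varepsilon-1)q_{\min}\le\delta(q_{\max}-\gamma q_{\min}).$$
Equality holds if $s=\delta$ and $f_{\rm enc}$ sends the two sets of a Hahn decomposition to a maximizer and a minimizer of $q$.

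Since $\eta(\gamma-1)=(1-\eta)b$,
$$q(\psi)-\gamma q(\phi)=(1-\eta)\sum_{k\in S}\big(p_k(\psi)-\gamma p_k(\phi)-bw_k\big).$$
Maximizing over $S$ proves (3) and the claim about attainment.

If $w_k\ge p_k(\psi)/\Lambda$, then the $k$-th term of (3) is at most $p_k(\psi)[1-b/\Lambda]_+$. Summing over $k$ gives (4). ∎

**Proof of Theorem 4.2.** Summing the elements over $c$ gives $V(|x\rangle\langle x|+|x'\rangle\langle x'|)V^\dagger/(d-1)$, so they form a POVM. Each has weight $w=1/(2d(d-1))$. With $\chi=\varphi_{x'}-\varphi_x$,
$$p_{x,x',c}=w\big(1+\cos(\chi-\arg c)\big)\le2w .$$
Hence (4) holds with $\Lambda=2$.

Put $r=1-\eta$. The noisy probability is $w(1+r\cos(\chi-\arg c))$. The four outcomes of a pair contribute
$$wr^2\dot\chi^2\Big(\frac{2\sin^2\chi}{1-r^2\cos^2\chi}+\frac{2\cos^2\chi}{1-r^2\sin^2\chi}\Big)\ge2wr^2\dot\chi^2$$
to the Fisher information.

Let $\operatorname{Var}\dot\varphi$ be the variance of $\dot\varphi_x$ over uniform $x$. Then $\sum_{x<x'}\dot\chi^2=d^2\operatorname{Var}\dot\varphi$, so the total is at least $r^2\operatorname{Var}\dot\varphi$. The quantum Fisher information is $4\operatorname{Var}\dot\varphi$. ∎

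### A.2 Proof of Theorem 4.3 and a Supporting Lemma

**Lemma A.1.** *Let $(X,X')=(S(1-T),ST)$, where $S\ge0$ is integrable and $T$ is uniform on $[0,1]$ and independent of $S$. For $\gamma,b\ge0$,*
$$\mathbb E[X-\gamma X'-b]_+=\frac{\mathbb E[X-b]_+}{1+\gamma}.$$

*Proof.* Given $S>0$, the left side is
$$\int_0^1[S-b-(1+\gamma)St]_+\,dt=\frac{[S-b]_+^2}{2(1+\gamma)S}.$$
Compare this with the case $\gamma=0$. ∎

The lemma applies to the squared moduli of the two coordinates of any square-integrable, unitarily invariant random vector in $\mathbb C^2$.

**Proof of Theorem 4.3.** Let $U$ be Haar-random in $\mathrm U(d)$. Put $p_k(\psi)=|\langle k|U|\psi\rangle|^2$, so that $w_k=1/d$. For fixed $k$ and $\psi$,
$$\Pr\big(d\,p_k(\psi)>t\big)=[1-t/d]_+^{d-1}\le e^{-t/2}.\tag{5}$$
We show that each of (a) and (b) holds with probability at least $3/4$.

*Part (a).* We have $e^{-iyH_j}=I\cos y-iH_j\sin y$. So the amplitude $\langle k|U|\psi_y\rangle$ is real-linear in each vector $(\cos y_j,\sin y_j)$.

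Let $N=\lceil4\sqrt m\rceil$. The regular $N$-gon inscribed in the unit circle contains the disc of radius $\cos(\pi/N)$, and
$$\cos(\pi/N)^m\ge1-\pi^2/32>2/3.$$
By convexity in each variable, the largest modulus of the amplitude is at most $3/2$ times its largest modulus on a grid of $N^m$ points. By (5) and a union bound, $\Lambda=\frac92\ln(4dN^m)$ works with probability at least $3/4$.

*Part (b).* Fix $\psi$ and $\phi$. On a plane containing them, $M=|\psi\rangle\langle\psi|-\gamma|\phi\rangle\langle\phi|$ has two eigenvalues in $[-\gamma,1]$ with sum $1-\gamma$. In its eigenbasis, $M$ is therefore a convex combination of $\operatorname{diag}(1,-\gamma)$ and $\operatorname{diag}(-\gamma,1)$. Convexity, unitary invariance, Lemma A.1 and the exact formula in (5) give
$$\mathbb E\sum_k[p_k(\psi)-\gamma p_k(\phi)-b/d]_+\le\frac{[1-b/d]_+^d}{1+\gamma}\le\frac{e^{-b}}{1+\gamma}.\tag{6}$$

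To make this uniform, define for $s\in[0,1]$ and $t\in[0,d]$
$$\Phi(U;y,y',s,t)=\sum_k\big[s\,p_k(\psi_y)-(1-s)p_k(\psi_{y'})-t/d\big]_+ .$$
The same expression vanishes for $t>d$. Unit vectors $a,a'$ satisfy $\sum_k\big||a_k|^2-|a'_k|^2\big|\le2\|a-a'\|$, and also $\|\psi_y-\psi_{\tilde y}\|\le\|y-\tilde y\|_1$. Hence $\Phi$ is $2$-Lipschitz in $U$ for the Hilbert–Schmidt norm. It is also $2$-Lipschitz in the remaining variables for the $\ell_1$ norm, and so is $\mathbb E\Phi$.

We use concentration on $\mathrm U(d)$ (Meckes and Meckes, 2013): an $L$-Lipschitz function exceeds its mean by $u$ with probability at most $e^{-cdu^2/L^2}$, for an absolute $c>0$.

Take a grid with spacing at most $1/(md)$ in each angle modulo $2\pi$, and spacing $1/d$ in $s$ and $t$. It has $\exp(O(m\ln(md)))$ points, and rounding to it changes $\Phi$ and $\mathbb E\Phi$ by $O(1/d)$. By a union bound, with probability at least $3/4$,
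$$\Phi\le\mathbb E\Phi+C\sqrt{m\ln(md)/d}\qquad\text{for all }y,y',s,t.$$

Now set $s=1/(1+\gamma)$ and $t=b/(1+\gamma)$, so that the sum in (3) equals $(1+\gamma)\Phi$. Part (b) follows from (6) and $\delta(1+\gamma)=e^\varepsilon-1+2\delta\le e^\varepsilon+1$. ∎

### A.3 Proof of Theorem 4.4 and Supporting Lemmas

Write $\ln_+t=\max\{\ln t,0\}$. For $u,\xi\in\mathbb C^n$ let $u\cdot\xi=\sum_ju_j\xi_j$, and let $\nabla$ be the vector of holomorphic partial derivatives. Integrals in $\omega$ are over the unit circle with normalized arc length.

**Lemma A.2.** *Every polynomial $g$ in one complex variable satisfies*
$$\ln_+|g'(0)|\le3\int\ln_+|g(\omega)|\,d\omega .$$

*Proof.* Let $s=\int\ln_+|g|\,d\omega$, and define on the open unit disc
$$\Psi(u)=\int\frac{\omega+u}{\omega-u}\ln_+|g(\omega)|\,d\omega .$$
Then $\Psi(0)=s$ and $|\Psi'(0)|\le2s$. The real part of $\Psi$ is the Poisson integral of $\ln_+|g|$, so it dominates the subharmonic function $\ln|g|$.

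Thus $f=ge^{-\Psi}$ is bounded by $1$ on the disc, and $|f'(0)|\le1$. It follows that
$$|g'(0)|=e^s|f'(0)+f(0)\Psi'(0)|\le e^s(1+2s)\le e^{3s}.\qquad∎$$

Let $(B_t)_{0\le t\le1}$ be a complex Brownian motion in $\mathbb C^n$, normalized so that each coordinate has $\mathbb E|B_t^j|^2=t$. The initial $\sigma$-field of its filtration may contain additional randomness, independent of $B$. The next lemma converts a drift of energy $K$ into a tail bound at a cost of about $e^{-K}$.

**Lemma A.3.** *Let $\alpha,K,\lambda>0$. Let $G$ be a holomorphic polynomial on $\mathbb C^n$ and $h$ a continuous function, both measurable at time $0$, such that*
$$h(\zeta)\ge|G(\zeta)|^2e^{\alpha-\alpha|\zeta|^2/n}\qquad\text{for all }\zeta.\tag{7}$$
*Let $(a_t)$ be a progressively measurable process in $\mathbb C^n$ with $\int_0^1|a_t|^2dt\le K$. Put $\xi=\int_0^1a_t\,dt$ and*
$$R=|\nabla G(B_1)\cdot\xi|^2\exp\Big(\alpha-\frac{\alpha}{n}\big(|B_1|+\sqrt K\big)^2\Big).$$
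*Then for every integer $r\ge2$,*
$$\mathbb E[h(B_1)-\lambda]_+\ge\frac{\lambda}{r!}\,e^{-rK/(r-1)}\Big(\frac13\,\mathbb E\ln_+\frac R\lambda\Big)^r .$$

*Proof.* Let $\phi=\ln_+(h/\lambda)$, and consider the polynomial
$$g(\omega)=\lambda^{-1/2}\exp\Big(\frac\alpha2-\frac{\alpha}{2n}\big(|B_1|+\sqrt K\big)^2\Big)\,G(B_1+\omega\xi).$$
Since $|\xi|\le\sqrt K$, inequality (7) gives $h(B_1+\omega\xi)/\lambda\ge|g(\omega)|^2$ for $|\omega|=1$. Also $|g'(0)|^2=R/\lambda$. By Lemma A.2,
$$\int\mathbb E\,\phi(B_1+\omega\xi)\,d\omega\ge\frac13\,\mathbb E\ln_+\frac R\lambda .\tag{8}$$

Now fix $\omega$ on the circle, and put
$$N=2\operatorname{Re}\int_0^1\overline{\omega a_t}\cdot dB_t,\qquad Z=e^{-N-\langle N\rangle/2}.$$
The quadratic variation is $\langle N\rangle=2\int_0^1|a_t|^2dt\le2K$, so Girsanov's theorem applies. Under the probability measure with density $Z$, the process $B_t+\omega\int_0^ta_s\,ds$ is a Brownian motion independent of the initial $\sigma$-field, and the law of that field is unchanged. Hence
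$$\mathbb E\big[Z\,\phi(B_1+\omega\xi)^r\big]=\mathbb E\big[\phi(B_1)^r\big] .$$

For $s=1/(r-1)$,
$$\mathbb EZ^{-s}=\mathbb E\big[e^{sN-s^2\langle N\rangle/2}\,e^{(s+s^2)\langle N\rangle/2}\big]\le e^{(s+s^2)K}.$$
Hölder's inequality now gives
$$\big(\mathbb E\,\phi(B_1+\omega\xi)\big)^r\le\mathbb E\big[\phi(B_1)^r\big]\,(\mathbb EZ^{-s})^{r-1}\le e^{rK/(r-1)}\,\mathbb E\big[\phi(B_1)^r\big] .$$
Finally, $t^r\le r!\,(e^t-1)$ for $t\ge0$, so $\phi^r\le r!\,[h-\lambda]_+/\lambda$. Combining these bounds with (8) proves the lemma. ∎

**A Holomorphic Chart.** Let $(z_j,z_j^\perp)$, for $j=1,\dots,n$, be the columns of independent Haar-random $2\times2$ unitaries, known at time $0$. For $\alpha>0$ and $\zeta\in\mathbb C^n$, put
$$\tilde z(\zeta)=\bigotimes_{j=1}^n\Big(z_j+\sqrt{\alpha/n}\;\zeta_jz_j^\perp\Big),\qquad z(\zeta)=\frac{\tilde z(\zeta)}{\|\tilde z(\zeta)\|}.$$
Then
$$\|\tilde z(\zeta)\|^2=\prod_j\Big(1+\frac\alpha n|\zeta_j|^2\Big)\le e^{\alpha|\zeta|^2/n},\qquad\|\partial_j\tilde z(\zeta)\|^2=\frac\alpha n\prod_{i\ne j}\Big(1+\frac\alpha n|\zeta_i|^2\Big).\tag{9}$$
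By Haar invariance, for each fixed $\zeta$, both $z(\zeta)$ and the normalization of $\partial_j\tilde z(\zeta)$ are uniform product states.

**Proof of Theorem 4.4.** Fix $\beta\in(0,1/10)$ with $(1+\beta)/(1-6\beta)<1+\theta$, and let $\alpha=\ln(1/\beta)$. Asymptotic notation and the word "eventually" refer to $b\to\infty$ and $b/n\to0$, with $\beta$ fixed and uniformly in $v$.

Put $H=\mathbb E[X-b]_+$. We may assume $H\le e^{-b}$, since otherwise there is nothing to prove. Note that $\mathbb EX=1$. Define
$$G(\zeta)=e^{-\alpha/2}\sqrt d\,\langle v|\tilde z(\zeta)\rangle,\qquad h(\zeta)=d\,|\langle v|z(\zeta)\rangle|^2 .$$
Then (7) follows from (9), and $h(B_1)$ has the law of $X$.

*Step 1: the mean gain of a gradient drift.* Let $u_t=\nabla G(B_t)$. Its coordinates are holomorphic polynomials in $B_t$ with bounded coefficients, so $(u_t)$ is a square-integrable martingale. By (9),
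$$|u_t|^2=\frac{\alpha e^{-\alpha}}n\sum_{j=1}^nX_{j,t}\prod_{i\ne j}\Big(1+\frac\alpha n|B_t^i|^2\Big),\tag{10}$$
where each $X_{j,t}$ has the law of $X$ conditionally on $B$. Hence $\mathbb E|u_t|^2=\alpha e^{-\alpha}(1+\alpha t/n)^{n-1}$.

Put
$$J=\int_0^1|u_t|^2dt,\qquad\Gamma=u_1\cdot\int_0^1\bar u_t\,dt,\qquad Y=2\operatorname{Re}\Gamma-J .$$
The martingale property gives $\mathbb E\Gamma=\mathbb EJ$. Therefore
$$\mathbb EY=\mathbb EJ=e^{-\alpha}\big((1+\alpha/n)^n-1\big)=1-\beta-o(1).\tag{11}$$
From $|\Gamma-J|^2\ge0$ and $|\Gamma|\le|u_1|\sqrt J$ we also obtain the pointwise bounds
$$|\Gamma|^2\ge YJ,\qquad Y\le2|u_1|\sqrt J-J\le|u_1|^2 .\tag{12}$$

*Step 2: rare events do not carry the mean.* Let $\bar X=\frac1n\sum_jX_{j,1}$ and $W=\alpha e^{-\alpha+\alpha|B_1|^2/n}$. By (10), $|u_1|^2\le W\bar X$. For $n>2\alpha$,
$$\mathbb EW^2=\alpha^2e^{-2\alpha}(1-2\alpha/n)^{-n}=O(1).$$

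Define
$$\mathcal B_1=\{|B_1|^2>n+n^{2/3}\},\qquad\mathcal B_2=\{\bar X>2b\},\qquad\mathcal B=\mathcal B_1\cup\mathcal B_2 .$$
Chebyshev's inequality gives $\Pr(\mathcal B_1)\le n^{-1/3}$. We have $\mathbb E[\bar X\mid B]=1$ and, by convexity,
$$\mathbb E[\bar X\mathbf 1_{\mathcal B_2}\mid B]\le2\,\mathbb E\big[[\bar X-b]_+\mid B\big]\le2H .$$
Consequently,
$$\mathbb E\big[|u_1|^2\mathbf 1_{\mathcal B}\big]\le\mathbb E[W\mathbf 1_{\mathcal B_1}]+2H\,\mathbb EW=o(1).\tag{13}$$
Outside $\mathcal B$ we eventually have $|u_1|^2\le L$, where $L=3\alpha b$.

*Step 3: a good event of polynomial probability.* Let $\mathcal G=\{Y\ge1-3\beta\}\setminus\mathcal B$. By (12) and (13),
$$\mathbb EY\le1-3\beta+L\Pr(\mathcal G)+o(1).$$
Comparing with (11), eventually $\Pr(\mathcal G)\ge\beta/L$.

On $\mathcal G$ we have $\frac12\le2\sqrt{LJ}-J$, so $1/(16L)\le J\le4L$. This range is covered by $O(\ln b)$ intervals of the form $[(1-\beta)q,q]$. Hence there is eventually a deterministic $q>0$ such that
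$$\mathcal G'=\mathcal G\cap\{(1-\beta)q\le J\le q\}\qquad\text{satisfies}\qquad\Pr(\mathcal G')\ge b^{-2}.$$

*Step 4: the drift.* Put $K=b/(1-6\beta)$ and
$$a_t=\sqrt{K/q}\;\bar u_t\;\mathbf 1\Big\{\int_0^t|u_s|^2ds\le q\Big\}.$$
Then $\int_0^1|a_t|^2dt\le K$ on every path. On $\mathcal G'$ the indicator equals $1$ throughout, so (12) gives
$$|\nabla G(B_1)\cdot\xi|^2=\frac Kq|\Gamma|^2\ge K(1-3\beta)(1-\beta)\ge(1-4\beta)K .$$

On $\mathcal G'$ we also have $(|B_1|+\sqrt K)^2\le(1+o(1))n$, because $K=o(n)$. So eventually $R\ge(1-5\beta)K$ on $\mathcal G'$, and there
$$\ln\frac Rb\ge\ln\frac{1-5\beta}{1-6\beta}\ge\beta .$$

Apply Lemma A.3 with $\lambda=b$ and $r=\lceil1/\beta\rceil+1$. It gives
$$H\ge\frac b{r!}\Big(\frac{\beta}{3b^2}\Big)^r\exp\Big(-\frac{1+\beta}{1-6\beta}\,b\Big).$$
Since $r$ is fixed, the right side is eventually at least $e^{-(1+\theta)b}$. ∎

### A.4 Proofs of Theorem 4.5 and Corollary 4.6

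**Proof of Theorem 4.5.** Write $E_k=dw_k|v_k\rangle\langle v_k|$ with unit vectors $v_k$. For a uniform product state $z$, put
$$X_k=d|\langle v_k|z\rangle|^2,\qquad X_k'=d|\langle v_k|z^{(1)}\rangle|^2.$$
The vector $(\langle v_k|z\rangle,\langle v_k|z^{(1)}\rangle)$ has a unitarily invariant law, because $(z_1,z_1^\perp)$ is a Haar-random frame. So Lemma A.1 applies.

Bound the maximum in (3) from below by the average over $(\psi,\phi)=(z,z^{(1)})$. This gives
$$\delta'(\mathcal P_n,E)\ge(1-\eta)\delta\sum_kw_k\,\mathbb E[X_k-\gamma X_k'-b]_+=\frac{(1-\eta)\delta}{1+\gamma}\sum_kw_k\,\mathbb E[X_k-b]_+ .$$
Now apply Theorem 4.4, using $\sum_kw_k=1$ and $\delta(1+\gamma)=e^\varepsilon-1+2\delta$. ∎

**Proof of Corollary 4.6.** Here $b=\Theta(1/\delta)$, so $b\to\infty$ and $b=o(n)$. The common prefactor in Theorems 4.3(b) and 4.5 is $\Theta(b^{-2})=e^{-o(b)}$. Theorem 4.5 gives the lower bound, since $\theta$ is arbitrary.

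For the upper bound, use Theorem 4.3(b) with $m=2n$. Its additive error is $O(n2^{-n/2})=o(e^{-b})$. ∎

### A.5 Proof of Theorem 4.7

Draw $k$ with probability $w_k$, independently of the frames and of $B$, and include it in the initial $\sigma$-field. Put $M=E_k/w_k$ and
$$H=\mathbb E\big[\langle z|M|z\rangle-\lambda\big]_+ .$$
Average (3) over independent uniform product states $\psi$ and $\phi$. Since $\mathbb Ep_k(\phi)=w_k$, Jensen's inequality gives
$$\delta'(\mathcal P_n,E)\ge(1-\eta)\delta H.$$

Put $u=\lambda/\tau$, and note that $u\ge1/\tau\ge1$. We must show that $H\ge e^{-600u}$. This is immediate if $H\ge\tau/4$, so assume $H<\tau/4$.

Define
$$F=\frac1n\sum_j\frac{|\langle z|M|z^{(j)}\rangle|^2}{\langle z|M|z\rangle},$$
so that $\mathbb EF=\tau$. Cauchy–Schwarz gives $F\le\frac1n\sum_j\langle z^{(j)}|M|z^{(j)}\rangle$. Each $z^{(j)}$ is uniform, so $\mathbb E[F-\lambda]_+\le H$ by convexity. Thus $\tau\le\tau/2+\lambda\Pr(F\ge\tau/2)+\tau/4$, that is,
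$$\Pr(F\ge\tau/2)\ge\frac1{4u}.\tag{14}$$

Use the chart of Section A.3 with $\alpha=1$, and set
$$h(\zeta)=\langle z(\zeta)|M|z(\zeta)\rangle,\qquad G(\zeta)=e^{-1/2}\frac{\langle z|M|\tilde z(\zeta)\rangle}{\sqrt{\langle z|M|z\rangle}} .$$
Cauchy–Schwarz and (9) give (7). Moreover $\mathbb E[h(B_1)-\lambda]_+=H$ and $|\nabla G(0)|^2=F/e$.

Let $K=2e^5u$. The hypothesis $u\le n/300$ gives $K\le n$. Take the constant drift
$$a_t=\xi=\sqrt K\;\overline{\nabla G(0)}/|\nabla G(0)|,$$
with $\xi=0$ if $F=0$.

Write $\mathbb E_B$ for the expectation over $B$ alone. The function $\zeta\mapsto\nabla G(\zeta)\cdot\xi$ is holomorphic, and the law of $B_1$ is invariant under multiplication by a phase. By the sub-mean value inequality,
$$\mathbb E_B\ln|\nabla G(B_1)\cdot\xi|^2\ge\ln|\nabla G(0)\cdot\xi|^2=\ln(KF)-1 .$$
Also $\mathbb E(|B_1|+\sqrt K)^2\le4n$. Hence $\mathbb E_B\ln R\ge\ln(KF)-4$.

When $F\ge\tau/2$ we have $KF\ge e^5\lambda$, and so $\mathbb E_B\ln_+(R/\lambda)\ge1$. By (14), $\mathbb E\ln_+(R/\lambda)\ge1/(4u)$.

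Lemma A.3 with $r=2$, together with $\lambda\ge1$, now gives
$$H\ge\frac{e^{-4e^5u}}{288u^2}\ge e^{-600u}.$$
The last step uses $4e^5<594$ and $288u^2\le e^{6u}$ for $u\ge1$. ∎

### A.6 Proof of Theorem 4.8

The Gaussian mechanism attains $\delta_\sigma$. By Lemma 4.1, $\sigma$ therefore suffices for $E$ exactly when $\delta'(\mathcal P_n,E)\le\delta_0$ at $\delta=\delta_\sigma$. Implied constants below depend on $\varepsilon,\eta,\tau_0$, and $\ell$ is large.

*Lower bound.* Choose $\delta_1$ so that the corresponding $\lambda$ equals $\tau_0\ell/1200$. Then $\delta_1=\Theta(1/\ell)$. Theorem 4.7 applies to every $E$ with $\tau(E)\ge\tau_0$, and at $\delta=\delta_1$ it gives
$$\delta'(\mathcal P_n,E)\ge(1-\eta)\delta_1e^{-\ell/2}>e^{-\ell}\ge\delta_0 .$$
Since $\delta'$ is nondecreasing in $\delta$, every sufficient $\sigma$ has $\delta_\sigma<\delta_1$. By (2), $\sigma^2\ge(2-o(1))(\Delta/\varepsilon)^2\ln\ell$.

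*Upper bound.* Use the basis of Theorem 4.3 with $m=2n$. It is rank-one, so $\tau(E)=1$. There are two cases.

- Suppose $\ln(1/\delta_0)\le n/4$. The additive error $O(n2^{-n/2})$ in part (b) is at most $\delta_0/2$. Taking $b=\ell+1$ makes the main term at most $\delta_0/2$.
- Otherwise $\ell\ge n/4$. Part (a) gives $\delta'=0$ at $b=\Lambda=O(\ell\ln\ell)$.

In both cases some $\delta=\Omega(1/(\ell\ln\ell))$ is enough. By (2), a variance of $(2+o(1))(\Delta/\varepsilon)^2\ln\ell$ suffices.

*Computational basis.* Here (3) equals (1). So $\sigma$ suffices exactly when
$$\delta_\sigma\le\frac{\delta_0+\eta(e^\varepsilon-1)2^{-n}}{1-\eta}.$$
The right side is $\Theta(\max\{\delta_0,2^{-n}\})$, and (2) gives the stated variance. ∎
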